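# A Shorter Proof of the Characterization of Proper Scoring Rules for Decision Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker may ask an expert how likely each outcome is under each action, choose an action from her report, and pay her according to what happens. Chen and Kash characterized the regular scoring rules that are proper, or strictly proper, in this setting. Their theorem concerns one risk-neutral expert, finitely many actions and outcomes, a convex set of reports, and an arbitrary, possibly randomized, decision rule. We prove the whole theorem from one identity and one chain of two inequalities. The identity serves for both directions. The chain gives convexity and both implications between strict properness and strict convexity. The proof covers scores of $-\infty$ and uses nothing from convex analysis except definitions.

**Keywords:** Information Elicitation, Proper Scoring Rules, Decision Rules, Convexity

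## 1. INTRODUCTION

Forecasts are usually bought in order to act on them. A city choosing among three flood defenses might ask an engineer for the chance of flooding under each. Only one defense will be built, so the engineer's report determines which of her forecasts is tested. A payment scheme that rewards honesty must take this into account.

Chen and Kash [2, Theorem 4.1] determined which schemes do so. Under a regularity condition on infinite scores, they are the ones built from a convex function whose subgradients vanish on actions that will not be taken. Strict incentives correspond to strict convexity. The original proof treats the two directions separately, using four calculations and three facts about convex functions.

In this paper we shorten the argument in two ways. First, every regular scoring rule, proper or not, can be written in the algebraic form that the theorem prescribes. For any such expression, properness and the subgradient condition are the same inequality, so the two directions need not be separated. Second, the remaining claims all follow from comparing two reports for an expert whose belief is a mixture of two others. *Our contribution is the resulting self-contained proof of the full theorem, for finite sets of actions and outcomes, any convex report space, and any decision rule.* The theorem belongs to Chen and Kash, and the individual steps have precedents that we identify. What we add is an arrangement that needs fewer of them.

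Section 2 reviews earlier proofs, and Section 3 sets out the model. Section 4 contains the theorem and its proof. Section 5 compares the proof with its predecessors, and Section 6 concludes.

## 2. BACKGROUND AND RELATED WORK

When there is no decision to make, proper scoring rules correspond to convex functions and their subgradients. This goes back to McCarthy [7] and Savage [9], and the form in common use is that of Gneiting and Raftery [5]. Othman and Sandholm [8] introduced scoring rules paired with a decision rule, for deterministic rules and two outcomes. Chen, Kash, Ruberry, and Shnayder [3] later studied several experts and the elicitation of recommendations.

Our starting point is the proof of Chen and Kash [2], which adapts that of Gneiting and Raftery. We keep two of its ingredients: the choice of decision-weighted scores as a subgradient, and the calculation of the expected score of a misreport. That calculation is an instance of inverse probability weighting [6].

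The shortest alternative we know is due to Frongillo and Kash [4, Theorem 2.3]. They characterize truthful scores that are affine in the agent's type, even on non-convex type spaces, and they list decision rules among the applications. Their proof reads truthfulness as a subgradient inequality, as ours does, and obtains convexity from a pointwise supremum. That theorem concerns expected scores and weak incentives. To recover the result of [2] from it, one must add a translation to individual payments and an argument for strictness.

Three other papers bear on our treatment of strictness and infinite scores, all in the setting without decisions. The mixture argument that derives (strict) convexity from (strict) properness is standard and appears in the survey of Waghmare and Ziegel [11, Section 2.1]. It is the right half of our chain (5). Waggoner [10] develops extended-valued subgradients, and his Lemma 3.11 relates strict convexity to uniqueness of the point of support. Bao and Takatsu [1, Section 3.3] prove the classical characterization with subgradient entries of $-\infty$, giving a separate argument for each direction of strictness. The left half of (5) is the idea behind their argument that a tie between two reports forces a flat segment. We do not invoke any of these results.

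## 3. THE MODEL

We use the model and notation of [2]. The set of actions $\mathcal A$ and the set of outcomes $\mathcal O$ are finite. A belief or report is a matrix $P$ whose row $i$ is a distribution over outcomes given action $i$. Beliefs and reports range over a convex set $\mathcal P$ of such matrices. This may be the set of all of them, or a smaller set in which some actions cannot produce some outcomes.

We write $X:Y=\sum_{i,o}X_{i,o}Y_{i,o}$ and use the convention $0\cdot(\pm\infty)=0$. An equation or inequality between extended reals includes the assertion that both sides are defined.

A *decision rule* is any map $D:\mathcal P\to\Delta(\mathcal A)$. After a report $Q$, action $i$ is taken with probability $D_i(Q)$. If outcome $o$ follows, a *scoring rule* $S$ pays the expert $S_{i,o}(Q)\in\mathbb R\cup\{-\infty\}$. The expert is risk neutral, so with belief $P$ she values the report $Q$ at

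$$V(P,Q)=\sum_{i,o}D_i(Q)\,P_{i,o}\,S_{i,o}(Q).$$

**Definition 3.1.** $S$ is *regular* if $S_{i,o}(Q)$ is real whenever $Q_{i,o}>0$.

**Definition 3.2.** A regular $S$ is *proper* for $D$ if $V(P,Q)\le V(P,P)$ for all $P,Q\in\mathcal P$. It is *strictly proper* for $D$ if this inequality is strict whenever $P\ne Q$.

For regular $S$, the truthful value $V(Q,Q)$ is real. Also, $V$ respects mixtures of beliefs: if $\lambda,\mu>0$ and $\lambda+\mu=1$, then

$$V(\lambda P+\mu Q,\,R)=\lambda V(P,R)+\mu V(Q,R). \tag{1}$$

This holds term by term in the sum defining $V$, including terms equal to $-\infty$.

**Definition 3.3.** A matrix $G'(Q)$ is a *subgradient* of a function $G$ at $Q$ if $G(Q)+G'(Q):(P-Q)\le G(P)$ for all $P\in\mathcal P$.

Subgradients may have infinite entries, as the logarithmic score requires.

## 4. PROVING THE CHARACTERIZATION

We now state the theorem and prove it. The idea is to write $S$ in the required form before assuming anything about its incentives.

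**Theorem 4.1 (Chen and Kash [2]).** *Let $\mathcal P$ be convex, let $D$ be any decision rule, and let $S$ be regular. Then $S$ is (strictly) proper for $D$ if and only if there are a (strictly) convex function $G:\mathcal P\to\mathbb R\cup\{-\infty\}$ and a subgradient $G'(Q)$ at each $Q\in\mathcal P$ such that, for all $Q$, $i$, and $o$,*

$$S_{i,o}(Q)=G(Q)-G'(Q):Q+\frac{G'_{i,o}(Q)}{D_i(Q)}\quad\text{if } D_i(Q)>0, \tag{2}$$

$$G'_{i,o}(Q)=0\quad\text{if } D_i(Q)=0. \tag{3}$$

The statement in [2] also writes $S_{i,o}(Q)=\Pi_{i,o}(Q)$ when $D_i(Q)=0$, where $\Pi$ is arbitrary except that it may be $-\infty$ only if $Q_{i,o}=0$. Every regular $S$ meets this condition with $\Pi=S$, so the two statements are equivalent.

**Proof.** Call any pair $(G,G')$ satisfying (2) and (3) a *representation* of $S$. No convexity or subgradient condition is assumed. A representation always exists: take $G'_{i,o}(Q)=D_i(Q)S_{i,o}(Q)$ and $G(Q)=G'(Q):Q$, so that the first two terms of (2) cancel. It therefore suffices to fix an arbitrary representation and show that $S$ is (strictly) proper exactly when $G$ is (strictly) convex with subgradients $G'$.

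The quantities we subtract below are finite. Indeed, for each $Q$ some pair $(i,o)$ has $D_i(Q)Q_{i,o}>0$. For that pair the left side of (2) is real, so $G(Q)$ and $G'(Q):Q$ are real. By (2) and (3), an entry $G'_{i,o}(Q)$ is then real, except that it may be $-\infty$ where $Q_{i,o}=0$.

*The identity.* Average (2) with the weights $D_i(Q)P_{i,o}$, which sum to one. The factors $D_i(Q)$ cancel in the last term, and the omitted rows of $G'(Q)$ are zero by (3). This gives

$$V(P,Q)=G(Q)+G'(Q):(P-Q). \tag{4}$$

In particular $V(P,P)=G(P)$. Thus $V(P,Q)\le V(P,P)$ is precisely the subgradient inequality, and $S$ is proper if and only if each $G'(Q)$ is a subgradient. It remains to show that if $S$ is proper, then $G$ is convex, and is strictly convex exactly when $S$ is strictly proper.

*The chain.* Let $S$ be proper, let $P\neq Q$, and let $M=\lambda P+\mu Q$ with $\lambda,\mu>0$ and $\lambda+\mu=1$. By (1) and properness,

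$$\lambda V(P,Q)+\mu G(Q)=V(M,Q)\;\le\;G(M)=\lambda V(P,M)+\mu V(Q,M)\;\le\;\lambda G(P)+\mu G(Q). \tag{5}$$

The second inequality says that $G$ is convex. If $S$ is strictly proper, that inequality is strict because $M\ne P$, so $G$ is strictly convex. If $G$ is strictly convex, that inequality is again strict, and comparing the two ends of (5) gives $V(P,Q)<G(P)$, so $S$ is strictly proper. $\square$

The chain has a direct interpretation. Suppose a biased coin determines whether $P$ or $Q$ is the truth. The left end of (5) is the expected score from always reporting $Q$. The middle is the expected score from reporting honestly without seeing the coin, and the right end is the expected score from reporting honestly after seeing it. Strict convexity says that seeing the coin has positive value. It can have that value only if the expert loses something by reporting $Q$ when the coin shows $P$.

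Two examples illustrate the hypotheses. In both, $\mathcal P$ contains all reports.

- Let $D$ give every action positive probability, and let $S_{i,o}(Q)=(\log Q_{i,o})/D_i(Q)$. The representation constructed in the proof is $G'_{i,o}(Q)=\log Q_{i,o}$ and $G(Q)=\sum_{i,o}Q_{i,o}\log Q_{i,o}$. The subgradient condition is Gibbs' inequality and $G$ is strictly convex, so $S$ is strictly proper. Reports with zero entries need no separate treatment.

- With one action and two outcomes, let $S_{1,o}(Q)=Q_{1,o}$. The constructed representation is $G'(Q)=Q$ and $G(Q)=Q:Q$. Here $G$ is strictly convex, but $S$ is not proper: an expert who believes $(2/3,1/3)$ expects $5/9$ from the truth and $2/3$ from reporting $(1,0)$. So having a representation does not imply properness, even when $G$ is strictly convex.

## 5. DISCUSSION: WHAT HAS BEEN SIMPLIFIED

The earlier proofs are already short, and simplicity is partly a matter of judgment. We therefore compare the steps needed to reach the full statement of Theorem 4.1 by the two routes described in Section 2.

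| Task | Chen and Kash [2] | Via Frongillo and Kash [4, Theorem 2.3] | This paper |
|---|---|---|---|
| Relate payments, properness, and subgradients | Four calculations | An argument in each direction, plus a translation to (2) and (3) | One cancellation and identity (4) |
| $G$ is convex | Supremum of convex functions | Supremum of affine functions | Chain (5) |
| Strictly proper implies strictly convex | Subgradient fact, used without proof | Must be added | The same chain |
| Strictly convex implies strictly proper | Subgradient fact, used without proof | Must be added | The same chain |

The first saving is in the algebra. The proof in [2] computes the truthful score and the score of a misreport for one direction. For the other, it checks the subgradient inequality and then recovers $S$. Since we have a representation from the outset, the first three of these calculations are all instances of (4). The fourth reduces to a cancellation that holds by definition.

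The second saving is in the convex analysis. Both earlier routes need a supremum argument and two further facts relating strict convexity to strict subgradient inequalities. Those facts can be proved separately, with infinite entries allowed, as in [1, 10]. The single line (5) replaces all three arguments. It involves only expected scores and subtracts nothing, so it applies unchanged when $V(P,Q)=-\infty$.

The theorem of Frongillo and Kash is more general in one respect that matters here: it permits non-convex type spaces. Our chain requires $M\in\mathcal P$. We need $\mathcal P$ to be convex in any case, because Theorem 4.1 speaks of convex functions on it.

## 6. CONCLUSION

We gave a self-contained proof of the Chen–Kash characterization of regular proper and strictly proper scoring rules, for arbitrary decision rules on a convex report space with finitely many actions and outcomes. Every regular rule has a representation, and averaging it turns properness into the subgradient inequality. One chain of inequalities then settles convexity and both directions of strictness.
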